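# The Separability Threshold for Learning Mixed Membership Mallows Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Ishwar and Saligrama showed that the $K$ reference rankings of a Mixed Membership Mallows Model (M4) can be learned from pairwise comparisons if the model is $\lambda$-approximately separable. Their guarantee needs $\lambda=O(K^{-4})$. We show that, for every fixed dispersion in $(0,1)$, the best possible tolerance has order $1/K$. From conference matrices we construct two models with $\lambda=(4+o(1))/K$ that generate identically distributed data, although one reference ranking has been replaced by nearly its reverse. Such examples exist for a dense set of dispersions, but for no transcendental one. At *every* dispersion, a second construction with $\lambda=O(1/K)$ forces $\exp(\Omega(\sqrt K))$ comparisons. We match these bounds with a linear programming algorithm that tolerates $\lambda=\Omega(1/K)$ for every full-rank prior, using two comparisons from each of polynomially many users.

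## 1 Introduction

Pairwise comparisons collected from a large population are often explained by a few shared preference orders. In the M4 of Ding et al. (2015a), each user mixes $K$ shared Mallows components with weights of their own. The model is $\lambda$-approximately separable if each component has a *novel pair*: a comparison outcome that is at least $1/\lambda$ times as likely under that component as under any other.

The main technical result of Ding et al. is that a fixed positive $\lambda$ permits exact recovery of the reference rankings, for every prior with a full-rank second moment. Their Theorem 2 requires

$$\lambda\le \frac{a_{\min}\,\kappa\,(1-\phi)\,q_\wedge}{8K^2a_0\sqrt{\log (W/q_\wedge)}} .\tag{1}$$

Here $\phi$ bounds the dispersions and $W$ counts the ordered item pairs. The smallest mean weight $a_{\min}$ and the smallest solid angle $q_\wedge$ are at most $1/K$, and the conditioning parameters satisfy $\kappa\le1\le a_0$. So (1) never allows more than $(1-\phi)/(8K^4\sqrt{\log W})$. Their simulations succeed at much larger $\lambda$, which raises the question of how far (1) can be relaxed.

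Our main contribution is to determine the order of the answer: **the tolerance is $\Theta(1/K)$**. Below this level, neither the prior nor the number of items restricts $\lambda$. Above it, no method succeeds with polynomially many comparisons, even if it knows the prior and the dispersion.

The main technical step is to construct a linear dependence among approximately separable Mallows components. A dependence at $\lambda=2/K$ is easy to arrange for unconstrained nonnegative columns. A Mallows column, however, is fixed by one permutation and one number, and its exponentially small tails must cancel on every item pair. We reduce all these cancellations to one matrix identity, $C^2=q(z)I$, and one scalar equation.

### 1.1 Related work

Table 1 places our results beside the earlier guarantee.

| Result | Separability $\lambda$ | Dispersions | Conclusion |
|---|---|---|---|
| Ding et al. (2015a) | as in (1), so $O(K^{-4})$ | unknown, at most $\phi$ | recovery |
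| Theorem 3a | $(1-\phi)/(60K)$ | unknown, at most $\phi$ | recovery |
| Theorem 3b | $10^{-4}/K$ | common and known | recovery |
| Theorem 1 | $(4+o(1))/K$ | common, in a dense set | not identifiable |
| Theorem 2 | $2048/(\phi K)$ | any common $\phi\in(0,1)$ | $e^{\Omega(\sqrt K)}$ comparisons needed |

*Table 1. Tolerance to approximate separability under a general full-rank prior.*

**Separable topic discovery.** The noiseless ranking model is due to Ding et al. (2015b). Ding et al. (2015c) treat exact separability and list the approximate case as a direction for further work. We know of no earlier improvement of (1), and of no earlier lower bound for it.

Our algorithm uses two familiar ideas. Almost-anchor words give a nearly diagonal submatrix (Arora et al., 2012), and anchors can be sought by linear programming (Bittorf et al., 2012). Bansal et al. (2014) allow a constant ratio $\lambda$, but assume, among other things, a dominant topic in every document. Chen et al. (2021) replace separability with a scattering condition on the weights. Our lower bounds show that, for M4, some further assumption is necessary beyond order $1/K$.

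**Mixtures of Mallows models.** Awasthi et al. (2014), Liu and Moitra (2018) and Mao and Wu (2022) learn mixtures from richer observations of each sampled permutation. Full Mallows distributions with a common dispersion are linearly independent (Zagier, 1992), whereas M4 reveals only their pairwise marginals. Alternating sums over disjoint transpositions are a known way to match low-order marginals; see Mao and Wu (2022). We use such sums as building blocks. The new ingredient is cancellation *between* blocks, which lets every ranking keep a novel pair.

**Combinatorial designs.** We use the matrices of Paley (1933), Golay–Rudin–Shapiro polynomials (Rudin, 1959), and the Sidon sets of Erdős and Turán (1941). We combine them by a standard doubling step from orthogonal designs and matrix factorizations (Geramita and Seberry, 1979; Knörrer, 1987).

Section 2 fixes the model, Section 3 gives the lower bounds, and Section 4 gives the algorithm. The proofs are in the appendices.

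## 2 Mixed Membership Mallows Model

There are $Q$ items and $W=Q(Q-1)$ ordered pairs. A ranking $\sigma$ puts item $i$ in position $\sigma(i)$. The *gap* of $(i,j)$ in $\sigma$ is $\sigma(j)-\sigma(i)$. A Mallows component with reference ranking $\sigma$ and dispersion $\phi$ gives each permutation a probability proportional to $\phi$ raised to its Kendall distance from $\sigma$.

Let $v(\sigma,\phi)\in[0,1]^W$ list, for each $(i,j)$, the probability that $i$ precedes $j$. By Mallows (1957), this entry is $f(\sigma(j)-\sigma(i))$, where for $d\ge1$

$$f(-d)=g(d),\qquad f(d)=1-g(d),\qquad g(d)=\frac{d\phi^d}{1-\phi^d}-\frac{(d+1)\phi^{d+1}}{1-\phi^{d+1}}.\tag{2}$$

We set $f(0)=g(0)=1/2$.

**Lemma 1.** *For $0<\phi<1$ and integers $d\ge0$, we have $\phi\, g(d)\le g(d+1)\le\phi^{1/3}g(d)$. For every integer $u$, we have $f(u)<f(u+1)\le f(u)/\phi$.*

Since $f(1)=1/(1+\phi)$, every entry of $v(\sigma,\phi)$ is more than $(1-\phi)/4$ away from $1/2$. An estimate with that entrywise accuracy therefore gives $\sigma$ by rounding.

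An M4 has a *ranking matrix* $\beta$ with columns $v_k=v(\sigma_k,\phi_k)$ for $k\in[K]$. Each of $M$ users draws a weight vector $\theta$ from a prior on the simplex, and then makes $N\ge2$ conditionally independent comparisons. In each comparison, an unordered pair is drawn from a distribution $\mu$ with smallest probability $\mu_{\min}>0$. Its orientation $w$ is reported with probability $(\beta\theta)_w$.

We assume that $R=\mathbb E\,\theta\theta^\top$ has smallest eigenvalue $r_{\min}>0$. Given the pairs asked, a user's first two outcomes are $w,w'$ with probability $\Gamma_{w,w'}$, where $\Gamma=\beta R\beta^\top$. The matrices $\Gamma$ and $\beta$ have the same column space.

**Definition 1** (Ding et al., 2015a). Nonnegative vectors $v_1,\dots,v_K$ are *$\lambda$-approximately separable* if each $k$ has a novel pair $w_k$ with $v_k(w_k)>0$ and $v_l(w_k)\le\lambda v_k(w_k)$ for all $l\ne k$.

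Let $b>0$ be a lower bound on the entries $v_k(w_k)$. Let $\eta$ be the smallest unconditional probability of an outcome, which enters the sample bound of Ding et al. Then $\mu_{\min}\ge\eta$, and one may always take $b=\eta$.

## 3 A Combinatorial Approach to Lower Bounds

Both lower bounds use pairs of models of the following kind.

**Definition 2.** An *exchange pair* with parameters $(K,\phi,\lambda)$ consists of two $K$-component M4s on the same items such that:

1. Both have uniform $\mu$, dispersion $\phi$ in every component, and the same prior, with $r_{\min}\ge K^{-3}$.
2. Up to relabeling, they share $K-1$ reference rankings. The remaining two disagree on at least 99% of the item pairs.
3. All $K+1$ columns together are $\lambda$-approximately separable, with novel entries at least $1-\lambda$.

### 3.1 From Designs to Rankings

**Definition 3.** A *design* of order $n$ and degree at most $E$ is an $n\times n$ matrix $C$ with zero diagonal and entries in $\{0\}\cup\{\pm z^e:0\le e\le E\}$, such that $C^2=q(z)I$ for some polynomial $q(z)=\sum_e q_ez^e$.

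Each column of a design will correspond to a cell containing two pairs of twin items. Each row will give four rankings, which differ by swaps of twins. The signs in the row determine which twin comes first, and the exponents determine how far apart the two pairs are placed. On the diagonal the two pairs cross, which gives each of the four rankings a novel pair.

In the alternating sum of all $4n$ Mallows columns, the off-diagonal zeros of $C^2$ cancel every interaction between different cells. Only one number remains.

**Lemma 2.** *Let $C$ be a design of order $n\ge2$ and degree at most $E$, and let $0<\phi<1$. Take integers $d\ge1$, $G\ge2d$, $K\ge4n-1$ and $Q\ge1000(K+1)(d+E+G)$. Put*

$$h(u)=f(u)-2f(u-G)+f(u-2G),\qquad \Delta=h(d)-\sum_e q_e\,h(-d-e).\tag{3}$$

*There is an exchange pair on $Q$ items with $\lambda=g(d)/(1-g(d))$ whose two data distributions are within total variation distance $MN|\Delta|$. If also $K\ge4n+3$ and $|\Delta|\le1/4$, then both models have $\eta\ge1/(WK^2)$.*

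### 3.2 Exact Non-identifiability

A symmetric conference matrix is a design with $q(z)=n-1$. For this design, the dispersion can be chosen to make $\Delta=0$.

**Theorem 1.** *Fix $\epsilon>0$ and a nonempty open interval $\mathcal I\subset(0,1)$. For every sufficiently large $K$, there are $\phi\in\mathcal I$ and an exchange pair on $O(K\log K)$ items with*

$$\lambda\le\frac{4+\epsilon}{K}$$

*whose two models generate the same data distribution for all $M$ and $N$. Any larger number of items is also possible. If $K=4p+3$ for a prime $p\equiv1\pmod 4$, both ranking matrices can be taken to have full column rank.*

Hence no consistency theorem can replace (1) by $\lambda\le(4+\epsilon)/K$. The next result shows that the special choice of $\phi$ is unavoidable in an exact example.

**Proposition 1.** *Suppose two $K$-component M4s have the same transcendental dispersion in all components, have full-rank priors, and are each $\frac12$-approximately separable. If they generate the same data distribution, they have the same reference rankings.*

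### 3.3 A Lower Bound at Every Dispersion

Proposition 1 might suggest that a constant $\lambda$ is harmless at a typical dispersion. This fails once the number of comparisons is counted. We fix $\phi$ and tune the design instead, using the following supply of polynomials.

**Lemma 3.** *Let $p$ be an odd prime and $\ell$ a power of two. Let $m_1,m_2\ge0$ be integers with $10\ell m_1^2\le p$ and $10m_2^2\le p$. For any integers $e_1,\dots,e_{m_2}\in[0,E]$, there is a design of order $256p$ and degree at most $E$ with*

$$q(z)=p+2\ell m_1+\sum_{k=1}^{m_2}z^{e_k}.$$

The exponents $e_k$ act as digits. About $\sqrt K$ of them are available, and each reduces the mismatch in (3) by a constant factor.

**Theorem 2.** *There are absolute constants $c,K_0>0$ with the following property. For every $\phi\in(0,1)$ and $K\ge K_0/\phi$, there is an exchange pair with*

$$\lambda\le\frac{2048}{\phi K},\qquad Q=O\!\left(\frac{K^{3/2}}{1-\phi}\right),\qquad \eta\ge\frac1{WK^2},$$

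*such that any estimator that recovers the reference rankings with probability at least $2/3$ under both models needs*

$$MN\ge\tfrac13\exp\!\big(c\,\phi^{3/2}\sqrt K\big).$$

For fixed $\phi$, the quantities $Q$, $1/\eta$ and $1/r_{\min}$ are all polynomial in $K$. So no sample bound polynomial in these parameters can hold at this level of $\lambda$.

## 4 Algorithm and Complexity Bounds

Write $m(y)=\frac2W\sum_wy(w)$, so that $m(v_k)=1$. When $K\lambda$ is small, the nonnegative vectors in the column space with $m(y)=1$ form a polytope only slightly larger than the simplex spanned by the $v_k$. Maximizing a novel coordinate over this polytope nearly finds a vertex. Algorithm 1 recognizes suitable coordinates by testing whether they can be small near the center of the polytope.

**Algorithm 1 (Ranking recovery).** *Input:* the data, $K$, $\phi$, $b$ and a tolerance $\lambda_0$. Set $\nu=2K\lambda_0$ and $\zeta=\lambda_0b(1-\phi)/8$.

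1. Estimate $\Gamma$ by symmetrized conditional frequencies. Let $V$ be the image of the estimate's top-$K$ eigenspace under $y\mapsto y+\frac\zeta7m(y)\mathbf 1$.
2. Let $\mathcal P=\{y\in V:y\ge0,\ m(y)=1\}$. For each $w$, compute $H_w=\max_{y\in\mathcal P}y(w)$ and a maximizer $y^w$.
3. Let $\mathcal P_0=\{y\in\mathcal P:y(w)\ge(1-\nu)H_w/K\text{ for all }w\}$. Accept $w$ if $H_w>0$ and $\min_{y\in\mathcal P_0}y(w)\le(1+\nu)H_w/K$.
4. Round each accepted $y^w$ at $1/2$, and output the distinct rankings obtained.

**Lemma 4.** *Suppose $V$ is spanned by nonnegative vectors $u_1,\dots,u_K$ with $m(u_k)=1$. Suppose they are $(\nu/K)$-approximately separable, with $\nu\le1/15$. Then every $w$ accepted in steps 2–3 satisfies $\|y^w-u_k\|_\infty\le7\nu\max_l\|u_l\|_\infty$ for some $k$, and every $k$ arises in this way.*

Direct rounding costs a factor $1-\phi$ in the tolerance. For a known common dispersion, this factor can be removed. Two Mallows columns that are close additively are also close multiplicatively. They are therefore very close on the novel pairs of the other components, and those coordinates determine a point of $\mathcal P$.

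**Algorithm 2 (Refinement of an accepted $y=y^w$, before rounding).** Set $\epsilon=1/600$. While $\epsilon\ge(1-\phi)/4$:

1. Choose a ranking $\tau$ that puts $i$ before $j$ whenever $y(i,j)>\frac12+\epsilon$. Let $v'=v(\tau,\phi)$.
2. Replace $y$ by any $y'\in\mathcal P$ with $|y'-v'|\le25\epsilon v'+\zeta$ entrywise, and halve $\epsilon$.

**Theorem 3.** *Let $\beta$ be $\lambda_0$-approximately separable and let $R$ have full rank. Consider either of two cases.*

*a. The dispersions are unknown and at most $\phi<1$, and $\lambda_0=(1-\phi)/(60K)$. Run Algorithm 1.*

*b. All dispersions equal a known $\phi\in(0,1)$, and $\lambda_0=10^{-4}/K$. Run Algorithm 1 with Algorithm 2.*

*In both cases the output is $\{\sigma_1,\dots,\sigma_K\}$ with probability at least $1-\delta$, provided that*

$$M\ge c_1\frac{W^3\log(W/\delta)}{\mu_{\min}^2\,r_{\min}^2\,b^6\,\lambda_0^2\,(1-\phi)^2},$$

*where $c_1$ is an absolute constant. The computation uses one eigendecomposition and $O(W\log\frac2{1-\phi})$ linear programs, each with $K$ variables and $O(W)$ constraints.*

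Theorems 2 and 3 give the threshold $\Theta(1/K)$ for every fixed $\phi\in(0,1)$. For a known common dispersion $\phi\ge1/2$, they match up to absolute constants.

We have not optimized the constants or the polynomial in Theorem 3. We also leave open whether the factor $1-\phi$ is needed when the dispersions are unknown. The lower bounds concern general full-rank priors, as (1) does, and do not rule out a larger tolerance for a special family such as Dirichlet priors.

## A Proof for Lemma 1

Define

$$\gamma(x)=-\frac{d}{dx}\,\frac{x}{e^x-1}=\frac{\int_0^1se^{xs}\,ds}{\big(\int_0^1e^{xs}\,ds\big)^2}.$$

By (2), $g(d)=\int_d^{d+1}\gamma\big(u\log(1/\phi)\big)\,du$ for $d\ge1$. For $x>0$, let $S$ have density proportional to $e^{xs}$ on $[0,1]$. Differentiating gives

$$-\gamma'(x)/\gamma(x)=\mathbb ES-\operatorname{Var}S/\mathbb ES .$$

We have $\frac12\le\mathbb ES\le1$. Also $\operatorname{Var}S=x^{-2}-(2\sinh\frac x2)^{-2}\le\frac1{12}$, because $\sinh y\le ye^{y^2/6}$. Hence $\frac13\le-\gamma'/\gamma\le1$, which proves the first claim for $d\ge1$. For $d=0$, use $g(1)/g(0)=2\phi/(1+\phi)\in[\phi,\sqrt\phi]$.

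The second claim is now immediate for $u<0$. For $u\ge0$,

$$0<f(u+1)-f(u)=g(u)-g(u+1)\le(1-\phi)f(u),$$

and $2-\phi\le1/\phi$. ∎

## B Proof for Lemma 2

Put $A=z^{-d}I+C^\top$ and $A'=z^{-d}I-C$. Then

$$A^\top A'=(z^{-2d}-q(z))I.\tag{4}$$

Write $A_{rc}=\alpha_{rc}z^{e_{rc}}$ and $A'_{rc}=\alpha'_{rc}z^{e'_{rc}}$, with coefficients in $\{0,\pm1\}$ and with exponent $0$ for a zero entry. On the diagonal, the coefficients are $1$ and the exponents are $-d$. All other exponents lie in $[0,E]$.

**Items.** Let $k_0=K+1-4n$. For $c\le n$, cell $c$ contains the twins $i_c^+,i_c^-$ and the twins $j_c^+,j_c^-$. For $n<c\le n+k_0$, cell $c$ contains two items $i_c,j_c$. All other items are *free*. At most $2(K+1)\le Q/1500$ items are not free. Put $o_c=3c(d+E+G)$.

**Main rankings.** For $r\in[n]$ and $s,t\in\{\pm1\}$, define $\sigma_{r,s,t}$ as follows.

- For $c\le n$, the $i$-twins occupy the *near* position $o_c+d+e_{rc}$ and the *far* position $G$ places later. The near twin is $i_c^{\alpha_{rc}s}$, or $i_c^+$ if $\alpha_{rc}=0$.
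- For $c\le n$, the $j$-twins occupy the near position $o_c-e'_{rc}$ and the far position $G$ places earlier. The near twin is $j_c^{\alpha'_{rc}t}$, or $j_c^+$ if $\alpha'_{rc}=0$.
- For $c>n$, item $j_c$ is at $o_c$ and item $i_c$ is at $o_c+d$.
- The free items fill the remaining positions, in decreasing order of their labels if $r=2$ and in increasing order otherwise.

Cell $c$ lies within distance $d+E+G$ of $o_c$, so different cells do not meet. In a cell $c\ne r$, every pair consisting of an $i$-item and then a $j$-item has gap at most $-d$. In cell $r$, the pair $(i_r^s,j_r^t)$ has gap $d$. The other three such pairs have gaps $d-G$, $d-G$ and $d-2G$, all at most $-d$. In particular, all the assigned positions are distinct.

**Padding rankings.** Add one ranking for each cell $c>n$. It lists cell $c$ as $i_c$, then $d$ free items, then $j_c$. It lists every other cell as its $j$-items, then $d$ free items, then its $i$-items. The order of the cells, of the twins, and of the unused free items is arbitrary for now.

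Each of the $K+1$ rankings now has a pair with gap at least $d$ whose gap in every other ranking is at most $-d$. This proves property 3 of Definition 2 with the stated $\lambda$.

**Cancellation.** Let

$$D=\sum_{r,s,t}st\;v(\sigma_{r,s,t},\phi).$$

Fix $r$. The position of an $i$-twin depends only on $s$, and that of a $j$-twin only on $t$. All other positions depend on neither. So $D$ vanishes except on pairs made of one $i$-twin and one $j$-twin.

Consider the pair $(i_c^{s'},j_{c'}^{t'})$. If $\alpha_{rc}\alpha'_{rc'}=0$, row $r$ contributes zero. Otherwise the first item is near exactly when $s=s'\alpha_{rc}$, and the second exactly when $t=t'\alpha'_{rc'}$. Moving either item to its far position lowers the gap by $G$. In both cases, row $r$ contributes

$$s't'\,\alpha_{rc}\alpha'_{rc'}\;h(o_{c'}-o_c-d-e_{rc}-e'_{rc'}).$$

The sum over $r$ is $s't'$ times the image of $(A^\top A')_{cc'}$ under the linear map $z^e\mapsto h(o_{c'}-o_c-d-e)$. By (4), this is $0$ if $c\ne c'$ and $s't'\Delta$ if $c=c'$. Reversing a pair negates its entry of $D$. Therefore $\|D\|_\infty=|\Delta|$.

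**The two models.** The first model omits $\sigma_{2,+,-}$, and the second omits $\sigma_{1,+,+}$. These two rankings disagree on every pair of free items, which gives property 2.

In each model there are $K$ equally likely user types. Each of the $K-1$ shared components has a type that uses it alone. The last type is mixed. Its weights are uniform on the $2n$ main rankings with $st=1$ in the first model, and on those with $st=-1$ in the second.

In each model, list the shared components used by the mixed type first and the unshared component last. The priors then coincide, and $R=\Theta\Theta^\top/K$, where the columns of $\Theta$ are the $K$ weight vectors. Direct inversion gives

$$\|\Theta^{-1}\|_F^2=(K-1)+(2n-1)+4n^2\le K^2 .$$

So $r_{\min}\ge K^{-3}$, which completes property 1.

Couple the two models so that each user is asked the same pairs and has either the same pure ranking or the mixed type in both. Only the mixed type behaves differently, and its outcome probabilities differ by at most $|\Delta|/(2n)$. A union bound over the $MN$ comparisons gives the total variation bound.

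**The bound on $\eta$.** Suppose $k_0\ge4$. Split the free items into halves $F_1,F_2$. In two padding rankings, take all the free items inside cells from $F_1$. Let the first of these begin with $F_2$, and let the second end with $F_2$ reversed. Give the two rankings opposite orders of cells and of twins. Define two more padding rankings with $F_1$ and $F_2$ exchanged.

Every ordered pair now has a positive gap in one of these four rankings or is a novel pair. So each ordered pair has a positive gap in one of the $K+1$ rankings. If that ranking is shared, its pure type gives the outcome conditional probability at least $1/2$. Otherwise, in both models the mixed type gives it conditional probability at least $(\frac12-|\Delta|)/(2n)\ge1/(2K)$. Multiplying by the type probability $1/K$ and the pair probability $2/W$ gives $\eta\ge1/(WK^2)$. ∎

## C Proof for Theorem 1 and Proposition 1

**Proof of Theorem 1.** Let $p\equiv1\pmod4$ be the largest such prime with $4p+3\le K$. The prime number theorem for arithmetic progressions gives $p=(1-o(1))K/4$. By Paley (1933), there is a symmetric matrix $C$ of order $n=p+1$, with zero diagonal and entries $\pm1$ elsewhere, such that $C^2=pI$. This is a design of degree $0$.

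Fix $\phi_-<\phi_*<\phi_+$ in $\mathcal I$. Put $d=\lceil\log p/\log(1/\phi_*)\rceil$ and $G=2d$. By Lemma 1, uniformly for $\phi\in[\phi_-,\phi_+]$,

$$h(d)=1-o(1),\qquad h(-d)=(1-o(1))\,g(d).$$

For fixed $\phi$, (2) gives $g(d)\sim(1-\phi)d\phi^d$. Hence $p\,g(d)\to0$ at $\phi_-$, and $p\,g(d)\to\infty$ at $\phi_+$. For large $K$, the continuous function $\Delta=h(d)-p\,h(-d)$ therefore has a zero in $(\phi_-,\phi_+)$.

At this zero, $g(d)=(1+o(1))/p$. Lemma 2 gives an exchange pair with identical data distributions and $\lambda=(4+o(1))/K$, for every $Q\ge3000(K+1)d$.

Now let $K=4p+3$, so that there is no padding. Consider the $4n\times4n$ matrix whose rows are the novel pairs $(i_c^{s'},j_c^{t'})$ and whose columns are the main rankings $\sigma_{r,s,t}$. Its entries depend on the signs only through $ss'$ and $tt'$. The Fourier transform on $\{\pm1\}^2$ splits it into the four blocks

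$$x_0I+y_0(J-I),\qquad x_1I+y_1C,\qquad x_1I-y_1C,\qquad h(d)I-h(-d)(J-I).$$

Here $J$ is the all-ones matrix. The numbers $x_0,y_0$ are the values of $f(u)+2f(u-G)+f(u-2G)$ at $u=d,-d$. The numbers $x_1,y_1$ are the corresponding values of $f(u)-f(u-2G)$.

The first block is invertible because $x_0>y_0>0$. The next two are invertible because $x_1\to1$, $y_1=O(1/p)$ and $\|C\|=\sqrt p$. The last has a one-dimensional kernel. So $D=0$ is the only linear relation among the $4n$ Mallows columns, up to scale. It involves every column, so deleting any one leaves an independent set. ∎

**Proof of Proposition 1.** The two models have the same $\Gamma$. Hence the matrices $\beta$, $\beta'$ and $[\beta\ \beta']$ have equal rank. Keep the rankings fixed and regard the dispersion as a variable. By (2), every minor of these matrices is a rational function with rational coefficients. It vanishes at a transcendental point only if it vanishes identically. The two column spaces therefore agree at all but finitely many dispersions.

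By $\frac12$-approximate separability, the gap of $w_k$ in any other ranking $\sigma_l$ of the same model is negative and smaller than its gap in $\sigma_k$. Since $g(d)\sim d\phi^d$ as $\phi\to0$, each ratio $v_l(w_k)/v_k(w_k)$ tends to $0$.

Choose a dispersion below $1/2$ at which the column spaces agree and both models are $1/(60K)$-approximately separable. Run steps 2–4 of Algorithm 1 on the common column space with $\nu=1/60$. Lemma 4, which is proved independently in Appendix E, applies to each model and gives error at most $7/60<1/8$. Rounding is thus exact for both models, so the one output equals both sets of rankings. ∎

## D Proof for Lemma 3 and Theorem 2

**Proof of Lemma 3.** Work in the commutative ring $\mathbb Z[x,z]/(x^p-1)$, and let $*$ denote the substitution $x\mapsto x^{-1}$. Call an element *simple* if the coefficient of each power of $x$ is $0$ or $\pm z^e$ with $0\le e\le E$. We first write $q(z)$ as a sum of eight products of two simple elements.

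*The term $p$.* Let $\chi=\sum_{k=0}^{p-1}\left(\frac kp\right)x^k$, where $\left(\frac kp\right)$ is the Legendre symbol. Its autocorrelation is $p-1$ at shift zero and $-1$ at every other shift. This gives two products:

$$p=\chi\chi^*+\Big(\sum_{k=0}^{p-1}x^k\Big)\cdot1 .$$

*The term $\sum z^{e_k}$.* For each $m\ge1$ there are integers $s_1,\dots,s_m\in[0,4m^2]$ whose differences $s_k-s_l$, $k\ne l$, are all distinct. This is the construction of Erdős and Turán (1941), combined with Bertrand's postulate. For any invertible $y$,

$$\sum_kz^{e_k}=\Big(\sum_kz^{e_k}y^{s_k}\Big)\Big(\sum_ky^{-s_k}\Big)+\Big(-\sum_{k\ne l}z^{e_k}y^{s_k-s_l}\Big)\cdot1.\tag{5}$$

Take $y=x$ and $m=m_2$. Within each factor, the exponents of $x$ are distinct and less than $p/2$ in absolute value. So the factors are simple.

*The term $2\ell m_1$.* There are polynomials $P,P'$ of degree $\ell-1$, with coefficients $\pm1$, such that $PP^*+P'P'^*=2\ell$. They arise from $P=P'=1$ by the step $(P,P')\mapsto(P+x^{\ell}P',\,P-x^{\ell}P')$, which doubles $\ell$.

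Multiply this identity by (5), taken with $m=m_1$, all $e_k=0$ and $y=x^\ell$. The result is four products of the form $(Pu)(P^*u')$ or $(P'u)(P'^*u')$. Within each factor, the exponents are distinct and less than $5\ell m_1^2\le p/2$ in absolute value. So these factors are simple too. If $m_1$ or $m_2$ is zero, use zero factors for that term.

Thus $q(z)=\sum_{l=1}^8u_lu_l'$ with all factors simple. Start from the $1\times1$ matrix $C_0=0$ over the ring, and define

$$C_l=\begin{pmatrix}C_{l-1}&u_lI\\u_l'I&-C_{l-1}\end{pmatrix}.$$

By induction, $C_l$ has zero diagonal and $C_l^2=(u_1u_1'+\dots+u_lu_l')I$. Substituting the $p\times p$ cyclic shift matrix for $x$ in $C_8$ gives the design. ∎

**Proof of Theorem 2.** Throughout, $\phi K$ exceeds a large absolute constant.

*Parameters.* Let $d$ be the largest integer with $g(d)\ge2000/K$. Then $d\ge1$, and Lemma 1 gives

$$g(d)<\frac{2000}{\phi K},\qquad d\le\frac{3\log K}{1-\phi}.$$

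Put $G=E=\lceil\sqrt K/(1-\phi)\rceil$, so that $G\ge2d$. Put $T=(1-g(d))/g(d)$, so that $\phi K/2048\le T\le K/2000$. We will choose $q$ so that $\sum_eq_eg(d+e)$ is very close to $1-g(d)=Tg(d)$.

*The integer part of $T$.* Baker et al. (2001) proved that $[T-T^{0.525},T]$ contains a prime for all large $T$. Let $p$ be such a prime. Choose a power of two $\ell\in[p^{1/4},2p^{1/4})$, and write

$$\lfloor T\rfloor=p+2\ell m_1+m_0,\qquad 0\le m_0<2\ell .$$

Then $m_1=O(p^{0.275})$, so $10\ell m_1^2=O(p^{0.8})\le p$. Set the first $m_0$ exponents $e_k$ to zero. The remainder $(T-\lfloor T\rfloor)g(d)$ lies in $[0,g(d))$.

*The remainder.* While the remainder is at least $g(d+G)$, subtract the largest value $g(d+e)$ that does not exceed it, and append $e$ to the list of exponents. Stop after at most $\lfloor\sqrt p/8\rfloor$ steps. Each chosen $e$ lies in $[1,G]$. Since $g(d+e)\ge\phi\, g(d+e-1)$, each step multiplies the remainder by at most $1-\phi$.

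The list has length $m_2\le4p^{1/4}+\sqrt p/8$, so $10m_2^2\le p$. Lemma 3 gives a design of order $n=256p$, with $4n+3\le K$. Its polynomial has nonnegative coefficients whose sum is at most $K$, and

$$\Big|1-g(d)-\sum_eq_eg(d+e)\Big|\le g(d)\,e^{-\phi\lfloor\sqrt p/8\rfloor}+g(d+G).$$

*From $g$ to $h$.* Each of $|h(d)-1+g(d)|$, $|h(-d-e)-g(d+e)|$ and $g(d+G)$ is at most

$$2g(G-d)\le\phi^{G/6}\le e^{-\sqrt K/6}.$$

Since $g(d)\le1/8$ and $p\ge\phi K/4096$, there is an absolute $c>0$ such that

$$|\Delta|\le\tfrac18e^{-\phi\lfloor\sqrt p/8\rfloor}+(K+2)e^{-\sqrt K/6}\le\tfrac14\exp(-c\,\phi^{3/2}\sqrt K).$$

Lemma 2 now gives an exchange pair with $\lambda=1/T$ and the stated bounds on $Q$ and $\eta$. Its two sets of rankings differ. An estimator that is correct with probability $2/3$ under both models forces total variation distance at least $1/3$. Hence $MN|\Delta|\ge1/3$. ∎

## E Analysis of Algorithms 1 and 2

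### E.1 Proof for Lemma 4

The submatrix of novel rows is strictly diagonally dominant, so the $u_k$ are independent. Write $y\in\mathcal P$ as $\sum_kt_ku_k$. Then $\sum_kt_k=1$. Let $\pi$ be the sum of the positive $t_k$.

The constraint $y(w_k)\ge0$ gives $t_k\ge-\nu\pi/K$. Summing over the negative coefficients gives $\pi-1\le\nu\pi$, so $\pi\le1/(1-\nu)$. With $U_w=\max_ku_k(w)$, it follows that

$$U_w\le H_w\le U_w/(1-\nu).\tag{6}$$

By (6), the centroid $\frac1K\sum_ku_k$ lies in $\mathcal P_0$. At a novel pair $w$ its value is at most $(1+\nu)U_w/K$. So every novel pair is accepted.

Next let $y\in\mathcal P_0$. The constraint at $w_k$ gives $t_k\ge(1-\nu-\nu\pi)/K>0$. Thus $\pi=1$, and $t_k\ge(1-2\nu)/K$ for all $k$. For an accepted $w$, this and (6) give

$$\sum_lu_l(w)\le\frac{1+\nu}{(1-\nu)(1-2\nu)}\,U_w\le(1+5\nu)U_w .$$

Let $k$ attain $U_w$. If $w$ is a novel pair, then $k$ is its component. Every $l\ne k$ has $u_l(w)\le5\nu U_w$.

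Now let $t$ and $\pi$ refer to $y^w$. Since $y^w(w)\ge U_w$, we have $t_k\ge1-5\nu\pi$. The coefficients of $y^w-u_k$ sum to zero, and the positive ones sum to

$$\pi-\min(t_k,1)\le6\nu/(1-\nu)\le7\nu .$$

The bound follows because the $u_l$ are nonnegative. ∎

### E.2 Estimating the subspace

Let $\xi=\zeta/14$. Each choice of a first and a second unordered pair is asked of a user with probability at least $\mu_{\min}^2$. Apply the Chernoff bound to the numbers of such users, and Hoeffding's inequality to their answers. For $M$ as in Theorem 3, with probability at least $1-\delta$, every entry of $\widehat\Gamma-\Gamma$ has absolute value at most $\xi r_{\min}b^2/(8W^{3/2})$. We condition on this event.

After its rows are scaled, the novel submatrix of $\beta$ is the identity plus a matrix of norm at most $K\lambda_0\le1/2$. So the smallest singular value of $\beta$ is at least $b/2$. The matrix $\Gamma$ therefore has rank $K$, with smallest positive eigenvalue at least $r_{\min}b^2/4$.

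Let $\Pi$ project onto the top-$K$ eigenspace of $\widehat\Gamma$. Weyl's inequality gives $\|(I-\Pi)\Gamma\|\le2\|\widehat\Gamma-\Gamma\|$. Since $v_k=\Gamma\Gamma^+v_k$ and $\|v_k\|_2\le\sqrt W$, we obtain $\|\Pi v_k-v_k\|_\infty\le\xi$.

Note that $|m(y)|\le2\|y\|_\infty$. The vector $\Pi v_k+2\xi\,m(\Pi v_k)\mathbf 1$ lies in $V$, is nonnegative, and is within $4\xi$ of $v_k$ entrywise. Rescale it to a vector $u_k$ with $m(u_k)=1$. Then

$$\|u_k-v_k\|_\infty\le12\xi/(1-8\xi)\le\zeta .$$

Since $\zeta\le\lambda_0b/8$, the $u_k$ are $2\lambda_0$-approximately separable, with the same novel pairs. They are therefore independent and span $V$. By Lemma 4, every accepted $w$ satisfies

$$\|y^w-v_k\|_\infty\le7\nu(1+\zeta)+\zeta\tag{7}$$

for some $k$, and every $k$ occurs.

### E.3 Proof for Theorem 3

In case a, $\nu=(1-\phi)/30$ and $\zeta\le(1-\phi)/480$. The right side of (7) is less than $(1-\phi)/4$, so rounding returns $\sigma_k$.

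In case b, the right side of (7) is less than $1/600$. It suffices to show that a round of Algorithm 2 turns $\|y-v_k\|_\infty\le\epsilon$ into $\|y'-v_k\|_\infty\le\epsilon/2$.

*Multiplicative accuracy of $v'$.* Every constraint on $\tau$ is satisfied by $\sigma_k$, so a topological sort finds some $\tau$. Let $L$ be the largest distance in $\sigma_k$ between two items that $\tau$ orders differently, with $L=0$ if there are none. Such a pair was not constrained, so $f(L)\le\frac12+2\epsilon$. By Lemma 1, $\phi^{L/3}\ge1-4\epsilon$.

Each item is inverted with at most $L$ earlier items and at most $L$ later items. Its position therefore changes by at most $L$, and each gap changes by at most $2L$. Now

$$\phi^{2L}\ge(1-4\epsilon)^6\ge1-24\epsilon\ge(1+25\epsilon)^{-1}.$$

Lemma 1 thus gives, entrywise,

$$|v'-v_k|\le25\epsilon\min(v',v_k).$$

So $u_k$ is feasible in step 2. Every feasible $y'$ satisfies

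$$|y'-u_k|\le50\epsilon v'+2\zeta\le53\epsilon v_k+2\zeta .$$

*Contraction.* Since $\epsilon\ge(1-\phi)/4$, we have $2\zeta\le\epsilon\lambda_0b$. For $l\ne k$, it follows that

$$|y'(w_l)-u_k(w_l)|\le54\epsilon\lambda_0v_l(w_l)\le55\epsilon\lambda_0u_l(w_l).$$

Write $y'-u_k=\sum_ls_lu_l$. The $s_l$ sum to zero, and we let $S$ be the sum of the positive ones. The last display and separability give $|s_l|\le\lambda_0(55\epsilon+2S)$ for every $l\ne k$. Whatever the sign of $s_k$,

$$S\le\sum_{l\ne k}|s_l|\le10^{-4}(55\epsilon+2S).$$

Hence $S\le\epsilon/100$, and $\|y'-v_k\|_\infty\le(1+\zeta)S+\zeta\le\epsilon/2$.

After $O(\log\frac2{1-\phi})$ rounds the error is below $(1-\phi)/4$, and rounding returns $\sigma_k$. Algorithm 1 solves $2W$ linear programs, and Algorithm 2 solves one per round for each accepted pair. This gives the stated count. ∎
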